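\documentclass[12pt]{article}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\vol}{\mathrm{vol}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HS}{\mathcal{H}}

\title{How Well Can a VC Class Distinguish\\ Log-concave Distributions?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diakonikolas, Kane and Stewart learn log-concave densities on $\R^d$ by constructing a family of sets, of VC dimension $\tilde O_d(\eps^{-(d+1)/2})$, that separates any two $\eps$-far log-concave densities with advantage $\eps/2$. We determine the best advantage available at every VC dimension. For $d\ge3$ and $V\ge d+1$, the optimum over all families of VC dimension at most $V$ is
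\[
\tilde\Theta_d\Big(\min\big\{V\eps^{(d+1)/2},\ \sqrt V\,\eps^{(d+4)/4},\ \eps\big\}\Big).
\]
The first term is a new obstruction, which minimax lower bounds do not detect. It comes from a pair of densities that differ in a thin layer along a random convex surface. It implies that the VC inequality certifies the minimax sample complexity, up to logarithms, only for $V$ between about $\eps^{-(d-2)/2}$ and $\eps^{-d/2}$. It also gives an exponential lower bound for non-adaptive statistical query algorithms. Finally, we show that halfspaces have advantage exactly $\Theta_d(\eps^{(d+1)/2})$ when $d\ge4$, which is a sharp quantitative Cram\'er--Wold theorem for log-concave measures.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Background and Motivation}

The minimum distance method~\cite{Yat85,DL01} estimates a density as follows. One fixes a family $\A$ of test sets, draws a sample, and returns a member of the model whose masses on $\A$ nearly agree with the empirical ones. Two parameters of $\A$ enter the analysis. Its VC dimension $V$ controls the accuracy of the empirical masses. Its \emph{advantage} $\delta$ is the discrepancy that it is guaranteed to expose between two members of the model at total variation distance at least $\eps$. By the VC inequality, $O(V/\delta^2)$ samples suffice for error $\eps$.

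Diakonikolas, Kane and Stewart~\cite{DKS17} used this method to obtain the first sample complexity bound for log-concave densities in every dimension. Their key structural result \cite[Proposition~7]{DKS17} provides a family with $V=\tilde O_d(\eps^{-(d+1)/2})$ and $\delta\ge\eps/2$, and hence a learner that uses $\tilde O_d(\eps^{-(d+5)/2})$ samples. Kur, Dagan and Rakhlin~\cite{KDR19} later showed that the minimax sample complexity is $\tilde\Theta_d(\eps^{-(d+4)/2})$.

The minimax rate constrains only the ratio $V/\delta^2$, so it does not say how far the structural result can be improved. One might hope to shrink the family drastically and pay only a proportional price in $\delta^2$. For distributions on $N$ points this is possible. The rows of a Hadamard matrix give a family with $V=O(\log N)$ and $\delta=\Omega(\eps/\sqrt N)$, which is almost as efficient as the family of all subsets. We show that for log-concave densities in dimension $d\ge3$ no such compression exists.

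\subsection{Our Results and Comparison to Prior Work}\label{ssec:results}

This paper answers the following question, up to logarithmic factors.
\begin{center}
\emph{What is the largest advantage with which a family of VC dimension $V$\\ can separate all $\eps$-far pairs of log-concave densities on $\R^d$?}
\end{center}

\noindent{\bf Notation and Definitions.}
The dimension $d\ge2$ is fixed. The constants $c,C>0$, and those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $d$. We always assume that $\eps>0$ is sufficiently small in terms of $d$, and we write $L=\log(1/\eps)$. A tilde hides powers of $L$. Let $\F_d$ be the class of upper semi-continuous log-concave densities on $\R^d$. For an integrable function $u$ and a family $\A$ of measurable sets, put $u(A)=\int_Au$ and $\|u\|_\A=\sup_{A\in\A}|u(A)|$. For densities $f,g$ we have $\dtv(f,g)=\frac12\|f-g\|_1=\int(f-g)_+$.

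\begin{definition}
The \emph{advantage} of $\A$ at distance $\eps$ is
\[
\Delta_\A(\eps)=\inf\{\|f-g\|_\A:\ f,g\in\F_d,\ \dtv(f,g)\ge\eps\}.
\]
We write $\Delta(V,\eps)$ for its supremum over all families of VC dimension at most $V$.
\end{definition}

No geometric or computational restriction is placed on the test sets, and the family may depend on $\eps$.

\begin{theorem}[Main Result]\label{thm:main}
For $d\ge3$ and $V\ge d+1$,
\[
\Delta(V,\eps)=\tilde\Theta\Big(\min\big\{V\eps^{(d+1)/2},\ \sqrt V\eps^{(d+4)/4},\ \eps\big\}\Big).
\]
More precisely:
\begin{itemize}
\item[(a)] Every family $\A$ of VC dimension at most $V$ satisfies
\[
\Delta_\A(\eps)\lesssim\min\big\{V\eps^{(d+1)/2}L^{d+1/2},\ \sqrt V\eps^{(d+4)/4},\ \eps\big\}.
\]
\item[(b)] For every integer $k\ge1$ there is an explicit family $\A$ of VC dimension $O(kL)$ with
\[
\Delta_\A(\eps)\gtrsim\min\big\{k\eps^{(d+1)/2},\ \sqrt k\,\eps^{(d+4)/4},\ \eps\big\}.
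\]
\end{itemize}
\end{theorem}

The second term in (a) also follows from the minimax lower bound of~\cite{KDR19}. To our knowledge, it was the best bound available. For nearly isotropic densities, the entropy bound of~\cite{KDR19} together with Yatracos' construction~\cite{Yat85} gives the endpoint $V=\tilde O(\eps^{-d/2})$ of (b). The new parts are the first term in (a) and the matching families below that endpoint. When $V$ is polylogarithmic, the first term improves on the second by a factor of about $\eps^{-(d-2)/4}$.

To translate this into sample sizes, let $\widehat f_n$ be the empirical measure of $n$ samples from $f$. By the VC inequality there is an absolute constant $C_0$ such that $\|f-\widehat f_n\|_\A\le C_0\sqrt{V/n}$ with probability at least $9/10$. Call $g\in\F_d$ \emph{acceptable} if $\|g-\widehat f_n\|_\A\le2C_0\sqrt{V/n}$. Say that $n$ samples \emph{certify} error $\eps$ if, for every $f\in\F_d$, with probability at least $9/10$ every acceptable $g$ satisfies $\dtv(f,g)<\eps$.

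\begin{corollary}\label{cor:samples}
Let $d\ge3$ and $V\ge d+1$. The least number of samples that certify error $\eps$, minimized over all families of VC dimension at most $V$, is
\[
\tilde\Theta\Big(\frac{\eps^{-(d+1)}}{V}+\eps^{-(d+4)/2}+\frac V{\eps^2}\Big).
\]
\end{corollary}

The family of~\cite{DKS17} lies on the third branch. Up to logarithms, its VC dimension can be lowered to $\eps^{-(d-3)/2}$, and no further, without worsening the certified sample size. The minimax rate is certified exactly in the window $\eps^{-(d-2)/2}\le V\le\eps^{-d/2}$.

The new obstruction comes from a single random example, which does not depend on $\A$ and which also fools real-valued tests.

\begin{theorem}[A Hard Random Pair]\label{thm:pair}
Let $d\ge2$. There is a random pair $f,g\in\F_d$, bounded by $C$ and supported in a box depending only on $d$, such that $\dtv(f,g)\ge\eps$ always, and for every measurable $\psi:\R^d\to[-1,1]$ and every $\lambda>0$,
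\[
\Pr\Big[\Big|\int\psi\,(f-g)\Big|>C\lambda\,\eps^{(d+1)/2}L^{d-1/2}\Big]\le2e^{1-\lambda}.
\]
\end{theorem}

Here $f-g$ is a sum of about $\eps^{-(d-1)/2}$ pieces, each of $L^1$ norm about $\eps^{(d+1)/2}$. Random signs alone would give square-root cancellation among the pieces. The theorem says that a fixed test sees hardly more than one piece in total.

A \emph{non-adaptive statistical query algorithm} chooses $q$ functions $\psi:\R^d\to[-1,1]$, possibly at random, and then receives their expectations under the target, each with an adversarial additive error of at most $\tau$.

\begin{corollary}\label{cor:sq}
If such an algorithm learns every $f\in\F_d$ to total variation error less than $\eps/2$ with probability at least $2/3$, then $\tau\lesssim\eps^{(d+1)/2}L^{d-1/2}\log(2q)$.
\end{corollary}

For $d\ge3$ and $\tau=\eps^{(d+4)/4}$, which is the accuracy $n^{-1/2}$ of a sample of minimax size, the algorithm therefore needs $\exp(\tilde\Omega(\eps^{-(d-2)/4}))$ queries.

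Our last theorem concerns the family $\HS$ of closed halfspaces, which has VC dimension $d+1$.

\begin{theorem}[Halfspaces]\label{thm:half}
We have $\Delta_\HS(\eps)\asymp\eps^{7/4}$ for $d=2$, and $\Delta_\HS(\eps)\asymp\eps^{(d+1)/2}$ for $d\ge4$. For $d=3$, we have $\eps^2/L^2\lesssim\Delta_\HS(\eps)\lesssim\eps^2/L$.
\end{theorem}

Thus, for $d\ge4$, all log-concave densities satisfy $\dtv(f,g)\lesssim\|f-g\|_\HS^{2/(d+1)}$, and the exponent is optimal. By Theorem~\ref{thm:main}(a), when $d\ge3$ no family of polylogarithmic VC dimension beats halfspaces by more than logarithmic factors.

\medskip
\noindent{\bf Remark.}
Our lower bounds concern tests that are fixed in advance and compared with additive accuracy, as in~\cite{DKS17}. Both conditions are needed, as we show in Proposition~\ref{prop:scope}. In particular, Corollary~\ref{cor:samples} describes the set of all acceptable densities. It does not bound the risk of a specially selected one, such as an exact minimizer. The corollary also assumes a log-concave target, and we do not claim the agnostic guarantee of~\cite{DKS17} for the smaller families.

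\subsection{Related Work}

In dimension one, unions of intervals give sample-optimal estimators for log-concave densities~\cite{DL01,CDSS14,ADLS17}. Compton and Li~\cite{CL26} develop a variance-sensitive version of the method for Hellinger loss. Multivariate rates are studied in~\cite{KS16,DKS17,CDSS18,KDR19}.

The inverse of $\Delta_\A$ is a modulus of continuity of the kind that Donoho and Liu~\cite{DoL88} used to study minimum distance functionals. In the literature on generative adversarial networks, a lower bound on such an advantage is called restricted approximability~\cite{BMR19}. The distance $\|f-g\|_\A$ is the fooling distance of~\cite{BDF26}.

The closest predecessor of Theorem~\ref{thm:half} is due to Gerber, Jiang, Polyanskiy and Sun~\cite{GJPS23}. For compactly supported densities of Sobolev smoothness $\beta$, they show that halfspaces have advantage $\Omega(\eps^{(2\beta+d+1)/(2\beta)})$. At $\beta=2$ the exponent is $(d+5)/4$. Theorem~\ref{thm:half} shows that log-concave densities share this exponent for $d=2,3$ and have a strictly larger one for $d\ge4$. Meckes and Meckes~\cite{MM14} compare total variation with the bounded Lipschitz distance for isotropic log-concave measures. Bobkov and G\"otze~\cite{BG24} quantify the Cram\'er--Wold theorem in transport distance.

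Several of our tools are borrowed. Perturbing a curved boundary in caps of height $\eps$ is the classical source of the exponent $(d+1)/2$; see~\cite{KS16,KDR19}. Our Fourier estimates are forms of the Plancherel identity for the Radon transform, familiar from ridge approximation~\cite{Pet98,Can99}. Coverings by Macbeath regions go back to~\cite{ELR70,BL88}; see also~\cite{AFM17}. The decomposition into superlevel sets follows~\cite{DKS17}.

\subsection{Technical Overview}

In the hard pair, $f$ drops from a constant to nearly zero across a layer of thickness $h^2\asymp\eps$ along a convex graph. We cut the layer into plates of width $h$. The density $g$ adds to each plate a randomly signed wave that oscillates across the layer. Waves on plates of different slopes are almost orthogonal, so a test must know the slope of a plate in order to correlate with it.

We hide the slopes by randomizing the graph at every scale. A part of the graph of width $\ell$ contains about $(\ell/h)^{d-1}$ plates. Given the coarser scales, each plate still has about $(\ell/h)^{d-1}$ distinguishable slopes. These two factors cancel, so the expected sum of squared correlations over that part is polylogarithmic, whatever $\ell$ is. The total then behaves like the size of a critical branching process and has an exponential tail. This tail is strong enough for a union bound over a net of $\A$.

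For the matching families, we cover an arbitrary log-concave density by parallelepipeds on which it is constant up to a bounded factor. On each of them, averages over a grid of resolution $q$ control $\|f-g\|_1$ up to $O(q^{-2})$ times the mass of the parallelepiped. We group the grid cells into blocks and test each block with a row of a Hadamard matrix. A test set consists of $k$ such block tests.

\subsection{Organization}
Section~\ref{sec:prelims} states the known results that we use. Section~\ref{sec:main} proves Theorems~\ref{thm:main} and~\ref{thm:pair} and their corollaries. Section~\ref{sec:half} proves Theorem~\ref{thm:half}, and Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelims}

\noindent{\bf VC Classes.}
A \emph{random sign} is uniform on $\{\pm1\}$. The following facts are standard. The first is subject to the usual measurability convention and is used only for Corollary~\ref{cor:samples}.

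\begin{theorem}[see~\cite{DL01,Hau95}]\label{thm:vc}
Let $\A$ have VC dimension at most $V$, where $V\ge1$.
\begin{itemize}
\item[(i)] For every density $f$, $\E\|f-\widehat f_n\|_\A\le C\sqrt{V/n}$.
\item[(ii)] For points $x_1,\dots,x_N$ and independent random signs $\sigma_i$, we have
\[
\E\sup_{A\in\A}\Big|\sum_i\sigma_i\mathbf 1_A(x_i)\Big|\le C\sqrt{VN}.
\]
\item[(iii)] For every probability measure $\mu$ and $0<\rho\le1/2$, there is $\A'\subseteq\A$ with $|\A'|\le\rho^{-CV}$ such that every $A\in\A$ satisfies $\mu(A\triangle A')\le\rho$ for some $A'\in\A'$.
\end{itemize}
\end{theorem}

\noindent{\bf Macbeath Regions.}
For a convex body $K$ and $x\in K$, let $D_K(x)=(K-x)\cap(x-K)$.

\begin{theorem}[\cite{BL88}; see also~\cite{Bar07}]\label{thm:wet}
For every convex body $K\subseteq\R^d$ and every $s>0$,
\[
\vol\{x\in K:\vol(D_K(x))\le s\,\vol(K)\}\lesssim s^{2/(d+1)}\vol(K).
\]
\end{theorem}

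This is the bound on the wet part of $K$. It is often stated with the volume of the smallest cap containing $x$ in place of $\vol(D_K(x))$. The same references show that the two quantities are comparable when either is small.

\medskip
\noindent{\bf A Fixed Wave.}
Let $w$ be the derivative of order $d+2$ of a fixed nonzero smooth function with compact support in $(0,1)$. Then $w$ is orthogonal to all polynomials of degree at most $d+1$. With the convention $\widehat w(\tau)=\int w(s)e^{-2\pi i\tau s}ds$, we have $|\widehat w(\tau)|\lesssim\min\{1,|\tau|^{d+2}\}$, and therefore
\begin{equation}\label{eq:wave}
|\widehat w(\tau)|^2\lesssim|\tau|^{d-1}\qquad(\tau\in\R).
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

\noindent{\bf\em Proof Overview:}
Section~\ref{ssec:pair} constructs the hard pair, and Section~\ref{ssec:lower} deduces part (a). Section~\ref{ssec:structure} proves two structural lemmas, which yield part (b) in Section~\ref{ssec:upper}. Section~\ref{ssec:finish} combines the two parts.

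\subsection{The Hard Pair: Proof of Theorem~\ref{thm:pair}}\label{ssec:pair}

Let $m=d-1$, and write points of $\R^d$ as $(x,y)\in\R^m\times\R$. Let $J\ge2$ be an integer, to be chosen below.

\medskip
\noindent{\bf A random convex function.}
We build a tree of cubes. The root, at level $0$, is $[-\frac12,\frac12]^m$. The \emph{core} of a cube is the concentric cube whose side is smaller by the factor $1-1/J$. The children of a cube of level $j<J$ are the $2^m$ congruent cubes that tile its core. Thus level $j$ consists of $2^{mj}$ cubes of side $\ell_j=2^{-j}(1-1/J)^j$. The cubes of level $J$ are the \emph{leaves}. Their side $h=\ell_J$ lies in $[2^{-J}/4,\,2^{-J}]$. We write $x_R$ for the center of a cube $R$.

For each cube $R$ of level $j<J$, fix a smooth cutoff $\chi_R$ that is supported in the interior of $R$, equals $1$ on its core, and has derivatives of order $i\le2$ bounded by $C(J/\ell_j)^i$. Independently for each such $R$, draw $\omega_R=(\alpha_R,\beta_R)$ uniformly from $[-1,1]\times[-1,1]^m$. With $\gamma=c/J^2$, define
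\[
p_R(x)=\gamma\big(\ell_j^2\alpha_R+\ell_j\,\beta_R\cdot(x-x_R)\big),\qquad
\phi(x)=|x|^2+\sum_R\chi_R(x)p_R(x).
\]
The Hessian of $\chi_Rp_R$ has norm $O(\gamma J^2)$. It vanishes outside the open region between the core of $R$ and the boundary of $R$, and these regions are pairwise disjoint. So if the constant in $\gamma$ is small enough, then always
\begin{equation}\label{eq:hess}
\nabla^2\phi\succeq I.
\end{equation}
Also $|\phi|\le M-2$ on the root cube, for a constant $M=M(d)$. On a leaf $Q$ we have $\phi(x)=|x|^2+\sum_Rp_R(x)$, where the sum is over the strict ancestors of $Q$.

\medskip
\noindent{\bf The densities.}
Fix a nonzero smooth function $b:\R^m\to[0,1]$ with compact support in $(-\frac12,\frac12)^m$. Give the leaves independent random signs $\sigma_Q$, independent of $\phi$. Put
\[
s(x,y)=\frac{\phi(x)-y}{h^2},\qquad u_Q(x,y)=b\Big(\frac{x-x_Q}h\Big)\,w(s(x,y)).
\]
Let $\Psi(s)=(1+s)_+^2$. On the box $\Omega=[-\frac12,\frac12]^m\times[-M,M]$ define
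\[
f=\nu^{-1}e^{-\Psi(s)},\qquad g=f+\kappa\nu^{-1}\sum_Q\sigma_Qu_Q,
\]
and let both functions vanish outside $\Omega$. Here $\kappa>0$ is a small constant and $\nu$ normalizes $f$. Since $\Psi(s)=0$ for $y\ge M-1$, we have $1\le\nu\le2M$. The functions $u_Q$ have disjoint supports, all contained in $\Omega$. In particular, $f$ and $g$ are bounded by $C$.

\begin{lemma}\label{lem:valid}
If $\kappa=\kappa(d)$ is small enough, then $f,g\in\F_d$ and $\dtv(f,g)\asymp h^2$ for every outcome.
\end{lemma}
\begin{proof}
The function $s$ is convex, and $\Psi$ is convex and nondecreasing, so $f\in\F_d$. Integrating first in $y$ gives $\int u_Q=0$ and $\|u_Q\|_1=h^{m+2}\|b\|_1\|w\|_1$. There are $2^{mJ}\asymp h^{-m}$ leaves, so $\int g=1$ and $\|f-g\|_1\asymp h^2$.

Put $z=x/h$. On $\Omega$ we have $-\log(\nu g)=\Psi(s)+E(z,s)$, where
\[
E(z,s)=-\log\Big(1+\kappa\,w(s)e^{\Psi(s)}\sum_Q\sigma_Q\,b(z-x_Q/h)\Big).
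\]
For small $\kappa$ this is well defined, and its first and second derivatives in $(z,s)$ are $O(\kappa)$. Near a point with $s\notin(0,1)$ the term $E$ vanishes, so $-\log g$ is convex there. Now consider a point with $0<s<1$, and differentiate along any line through it. We have $z''=0$, and $s''\ge|z'|^2$ by~\eqref{eq:hess}. Since $\Psi'\ge2$ and $\Psi''=2$ on $(0,1)$, the second derivative of $\Psi+E$ along the line is at least
\[
(2-C\kappa)|z'|^2+2(s')^2-C\kappa\big(|z'|^2+(s')^2\big)\ge0.
\]
So $-\log g$ is locally convex on $\Omega$, and hence convex.
\end{proof}

By the lemma we can choose $J$ so that $\dtv(f,g)\ge\eps$ always and $h^2\asymp\eps$. Then $J\asymp L$.

Fix a test $\psi:\R^d\to[-1,1]$, and put $c_Q=h^{-(d+1)}\int\psi\,u_Q$. Then $|c_Q|\lesssim1$, and $c_Q$ depends only on the variables $\omega_R$ of the strict ancestors of $Q$. The next lemma shows that each one of these variables suffices to make $c_Q$ small on average.

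\begin{lemma}\label{lem:bessel}
Let $R$ be an ancestor of the leaf $Q$ at level $j<J$. For all fixed values of the variables other than $\omega_R$,
\[
\E_{\omega_R}\big[c_Q^2\big]\lesssim\Big(\frac h{\gamma\ell_j}\Big)^m.
\]
\end{lemma}
\begin{proof}
Let $\Lambda=\gamma\ell_j/h$ and $\Gamma=\gamma\ell_j^2/h^2\ge\Lambda$. We may assume that $\Lambda\ge1$. On $Q$ we can write $\phi=\phi_0+p_R$, where $\phi_0$ does not depend on $\omega_R$. Substitute $x=x_Q+hz$ and $y=\phi_0(x)-h^2v$. Then $s=v+a+\beta\cdot z$, where
\[
\beta=\Lambda\beta_R,\qquad a=p_R(x_Q)/h^2.
\]
Given $\beta$, the variable $a$ is uniform on an interval of length $2\Gamma$. So $(a,\beta)$ has a density bounded by $\Gamma^{-1}\Lambda^{-m}$. Moreover $|a+\beta\cdot z|=|p_R(x)|/h^2\lesssim\Gamma$ on $Q$, so $w(s)\ne0$ forces $|v|\le C\Gamma$. It follows that $c_Q=T(a,\beta)$, where
\begin{align*}
T(a,\beta)&=\iint H(z,v)\,w(v+a+\beta\cdot z)\,dz\,dv,\\
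H(z,v)&=\psi\big(x_Q+hz,\ \phi_0(x_Q+hz)-h^2v\big)\,b(z)\,\mathbf 1_{|v|\le C\Gamma}.
\end{align*}
The function $H$ does not depend on $\omega_R$, and $\|H\|_2^2\lesssim\Gamma$.

Regard $T$ as a function on all of $\R\times\R^m$. Its Fourier transform in $a$ is $\widehat w(\tau)\widehat H(-\tau\beta,-\tau)$. By Plancherel's theorem, the substitution $\xi=-\tau\beta$, and~\eqref{eq:wave},
\[
\iint|T(a,\beta)|^2\,da\,d\beta=\iint\frac{|\widehat w(\tau)|^2}{|\tau|^m}\,|\widehat H(\xi,-\tau)|^2\,d\xi\,d\tau\lesssim\|H\|_2^2\lesssim\Gamma.
\]
Multiplying by the bound on the density of $(a,\beta)$ gives $\E_{\omega_R}[c_Q^2]\lesssim\Lambda^{-m}$.
\end{proof}

We now use this estimate at all levels, through the usual generating function recursion for a critical branching process.

\begin{lemma}\label{lem:branch}
Let $S=\sum_Qc_Q^2$. There is a number $B\lesssim J^{2m}$, independent of $\psi$, such that
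\[
\E\exp\Big(\frac S{(J+1)B}\Big)\le e.
\]
\end{lemma}
\begin{proof}
Let $\G_j$ be the $\sigma$-field generated by the variables $\omega_R$ of level less than $j$. For a cube $R$ of level $j$, put
\[
Y_R=\E\Big[\sum_{Q\subseteq R}c_Q^2\ \Big|\ \G_j\Big].
\]
This is a function of the variables of the strict ancestors of $R$. The cube $R$ contains $2^{m(J-j)}$ leaves, and $h/\ell_j\le2^{-(J-j)}$. Lemma~\ref{lem:bessel} therefore gives $Y_R\lesssim\gamma^{-m}$ for $j<J$. The same bound is trivial for $j=J$. Choose $B\lesssim\gamma^{-m}\asymp J^{2m}$ so that $Y_R\le2^{-m}B$ always.

Let $X_j$ be the sum of $Y_R$ over level $j$. Then $X_0\le B$ and $X_J=S$. For $R$ of level $j<J$, let $W_R$ be the sum of $Y_{R'}$ over the children $R'$ of $R$. Then $0\le W_R\le B$ and $\E[W_R\mid\G_j]=Y_R$. Given $\G_j$, each $W_R$ depends only on $\omega_R$, so the $W_R$ of level $j$ are conditionally independent. Their sum is $X_{j+1}$. Since $e^t\le1+t+t^2$ on $[0,1]$, for $0\le\theta\le1/B$ we obtain
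\[
\E\big[e^{\theta X_{j+1}}\mid\G_j\big]\le\prod_R\big(1+\theta(1+\theta B)Y_R\big)\le e^{\theta(1+\theta B)X_j}.
\]
Take $\theta_j=1/((j+1)B)$. Because $(j+1)(j+3)\le(j+2)^2$, we have $\theta_{j+1}(1+\theta_{j+1}B)\le\theta_j$. By induction, $\E e^{\theta_JX_J}\le e^{\theta_0X_0}\le e$.
\end{proof}

To finish, let $\mu=\sqrt{2/((J+1)B)}$. Averaging first over the signs gives
\[
\E\exp\Big(\pm\mu\sum_Q\sigma_Qc_Q\Big)\le\E e^{\mu^2S/2}\le e.
\]
Hence $|\sum_Q\sigma_Qc_Q|\le\lambda/\mu$ except with probability at most $2e^{1-\lambda}$. Finally,
\[
\int\psi\,(g-f)=\kappa\nu^{-1}h^{d+1}\sum_Q\sigma_Qc_Q,
\]
where $\nu\ge1$, $h^{d+1}\asymp\eps^{(d+1)/2}$ and $1/\mu\lesssim J^{m+1/2}\asymp L^{d-1/2}$. This proves Theorem~\ref{thm:pair}.\qed

\subsection{Proof of Part (a) and Corollary~\ref{cor:sq}}\label{ssec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Apply Theorem~\ref{thm:vc}(iii) to the uniform measure on $\Omega$, with $\rho=\eps^{(d+1)/2}$. This gives a net $\A'$ with $\log|\A'|\lesssim VL$. Apply Theorem~\ref{thm:pair} to the indicators of its members, with $\lambda=\log(4e|\A'|)$. By a union bound, some outcome satisfies $\|f-g\|_{\A'}\lesssim V\eps^{(d+1)/2}L^{d+1/2}$. Since $f-g$ is bounded and supported in $\Omega$, we have $\|f-g\|_\A\le\|f-g\|_{\A'}+C\rho$. This proves the first bound.

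The other two bounds come from the standard grid of bumps. Let $f$ be proportional to $e^{-|x|^2}$ on $[0,1]^d$. Split this cube into $k^d$ congruent cubes with lower corners $x_Q$. With $b_0(z)=\prod_{l=1}^dw(z_l)$ and independent random signs $\sigma_Q$, put
\[
g(x)=f(x)+\kappa k^{-2}\sum_Q\sigma_Q\,b_0(k(x-x_Q)).
\]
The perturbation has integral zero and $C^2$ norm $O(\kappa)$, so $g\in\F_d$ for a small constant $\kappa$. Also $\dtv(f,g)\asymp k^{-2}$. Choose $k\asymp\eps^{-1/2}$ so that $\eps\le\dtv(f,g)\lesssim\eps$. This already gives $\Delta_\A(\eps)\lesssim\eps$. We may replace $\A$ by a countable subfamily that is dense in it in the $L^1([0,1]^d)$ metric. Then Theorem~\ref{thm:vc}(ii) gives
\[
\E\|f-g\|_\A\le\kappa k^{-2-d}\int|b_0(z)|\ \E\sup_{A\in\A}\Big|\sum_Q\sigma_Q\mathbf 1_A(x_Q+z/k)\Big|\,dz\lesssim\sqrt V\,k^{-2-d/2},
\]
which is of order $\sqrt V\eps^{(d+4)/4}$.
\end{proof}

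\begin{proof}[Proof of Corollary~\ref{cor:sq}]
Draw $(f,g)$ from Theorem~\ref{thm:pair}, independently of the algorithm's randomness. Suppose that $\tau$ is at least the threshold in that theorem for $\lambda=\log(20eq)$. With probability at least $9/10$, the exact answers for $f$ are then valid answers for $g$ as well. Let the oracle for $f$ answer exactly, and let the oracle for $g$ give the same answers whenever they are valid. On this event the two runs have the same output, which cannot be at distance less than $\eps/2$ from both $f$ and $g$. So the two success probabilities sum to at most $11/10<4/3$, a contradiction.
\end{proof}

\subsection{Two Structural Lemmas}\label{ssec:structure}

Our first lemma covers a log-concave density by parallelepipeds, which we call \emph{cells}, and shows that light cells carry little mass in total.

\begin{lemma}\label{lem:cover}
For every $f\in\F_d$ there are countably many invertible affine maps $T_i$ and numbers $y_i>0$ with the following properties, where $P_i=T_i([-1,1]^d)$, $P_i^*=T_i([-4,4]^d)$ and $t_i=y_i|\det T_i|$.
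\begin{itemize}
\item[(i)] The $P_i$ cover $\{f>0\}$ up to a null set, and $y_i\le f\le e^2y_i$ on $P_i^*$.
\item[(ii)] The indices can be colored with $O(1)$ colors so that the sets $P_i^*$ of each color are disjoint.
\item[(iii)] For all $t>0$, we have $\sum_{i:\,t_i\le t}t_i\lesssim t^{2/(d+1)}$.
\end{itemize}
\end{lemma}
\begin{proof}
We first recall why overlapping Macbeath regions are comparable. Fix a convex body $K$ and write $D=D_K$. If $z=x+\lambda a$ with $a\in D(x)$ and $0<\lambda<1$, then
\begin{equation}\label{eq:mac1}
(1-\lambda)D(x)\subseteq D(z)\subseteq(1+\lambda)D(x).
\end{equation}
The first inclusion holds because $z+(1-\lambda)D(x)\subseteq x+D(x)\subseteq K$. For the second, if $z\pm v\in K$, then $x\pm v/(1+\lambda)$ is a convex combination of $z\pm v$ and $x-a$. Applying~\eqref{eq:mac1} at a common point shows that if $\lambda\le1/3$ and $x+\lambda D(x)$ meets $x'+\lambda D(x')$, then
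\begin{equation}\label{eq:mac2}
\tfrac12D(x)\subseteq D(x')\subseteq2D(x)\qquad\text{and}\qquad x'\in x+3\lambda D(x).
\end{equation}

Assume that $f$ attains its maximum at the origin. For $j\ge1$ let $v_j=e^{-j}f(0)$ and $K_j=\{f\ge v_j\}$. As in~\cite{DKS17}, log-concavity gives $K_j\subseteq jK_1$. Thus each $K_j$ is a convex body. Since $v_1\vol(K_1)\le1$, the numbers $m_j=v_j\vol(K_j)$ satisfy $m_j\le j^de^{1-j}$. The sets
\[
E_j=\{x\in\operatorname{int}K_j:\ f(x)\le ev_j\}
\]
cover $\{f>0\}$ up to a null set.

Fix $j$, and let $D=D_{K_j}$ and $\lambda_0=1/(48d)$. Choose a maximal set of points $x_i\in E_j$ for which the sets $x_i+\lambda_0D(x_i)$ are disjoint. This set is countable. By Auerbach's lemma there are origin-symmetric parallelepipeds $\Pi_i$ with $D(x_i)/d\subseteq\Pi_i\subseteq D(x_i)$. Let $y_i=v_j$, and choose $T_i$ so that $P_i=x_i+\Pi_i/16$. Then $P_i^*\subseteq x_i+D(x_i)/4$ and $t_i\asymp v_j\vol(D(x_i))$. We take these cells for all $j$.

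By maximality and~\eqref{eq:mac2}, the set $E_j$ is covered by the sets $x_i+3\lambda_0D(x_i)\subseteq P_i$. For $a\in D(x_i)$ we have $f(x_i\pm a)\ge v_j$ and $f(x_i+a)f(x_i-a)\le f(x_i)^2\le e^2v_j^2$. This proves (i).

Suppose that $P_i^*$ meets $P_l^*$ and that both come from the same $j$. By~\eqref{eq:mac2}, the set $x_l+\lambda_0D(x_l)$ lies in $x_i+D(x_i)$ and has volume at least $(\lambda_0/2)^d\vol(D(x_i))$. These sets are disjoint, so there are $O(1)$ such indices $l$. Hence $O(1)$ colors suffice for each $j$. By (i), sets $P_i^*$ whose values of $j$ differ by at least $3$ are disjoint. Recording $j$ modulo $3$ in the color proves (ii).

If $t_i\le t$, then~\eqref{eq:mac1} gives $\vol(D(x))\lesssim t/v_j$ for all $x\in x_i+\lambda_0D(x_i)$. By disjointness and Theorem~\ref{thm:wet}, the cells coming from $j$ contribute $O(m_j(t/m_j)^{2/(d+1)})$ to the sum in (iii). Since $\sum_jm_j^{(d-1)/(d+1)}\lesssim1$, this proves (iii).
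\end{proof}

We will use (iii) through the sums $\Sigma_p(s)=\sum_it_i\min\{1,(s/t_i)^p\}$, which are nondecreasing in $s$. Let $p>0$ depend only on $d$, and let $0<s\le1/2$. By (i), every $t_i$ is at most $1$. The terms with $t_i\le s$ contribute $O(s^{2/(d+1)})$. For $0\le l\le\log_2(1/s)$, the terms with $2^ls<t_i\le2^{l+1}s$ contribute $O(2^{-lp}(2^ls)^{2/(d+1)})$. Therefore
\begin{equation}\label{eq:sigma}
\Sigma_p(s)\lesssim\begin{cases}
s^{\min\{p,\,2/(d+1)\}}&\text{if }p\ne2/(d+1),\\
s^{2/(d+1)}\log(1/s)&\text{if }p=2/(d+1).
\end{cases}
\end{equation}

Given a second density $g\in\F_d$, we normalize the $i$-th cell by putting $U_i=y_i^{-1}(f-g)\circ T_i$. For every measurable set $Z$ we then have
\begin{equation}\label{eq:scale}
(f-g)(T_iZ)=t_i\,U_i(Z),\qquad\text{and also}\qquad\int_{P_i}(f-g)_+\le f(P_i)\lesssim t_i.
\end{equation}

The second lemma applies to each $U_i$. Let $\zeta$ be either the indicator of $[0,1]^d$ or a fixed smooth probability density with compact support in $(0,1)^d$. For a cube $Z=z_0+a[0,1]^d$, put $\zeta_Z(x)=\zeta((x-z_0)/a)$. Let $\mathcal Z_q$ be the partition of $[-1,1]^d$ into $q^d$ congruent cubes.

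\begin{lemma}\label{lem:local}
Let $F,G$ be log-concave functions with $1\le F\le e^2$ on $[-4,4]^d$, and let $U=F-G$. At least one of the following holds.
\begin{itemize}
\item[(I)] On some unit lattice cube $Z\subseteq[-4,4]^d$, the function $U$ has constant sign and $|U|\ge1/2$.
\item[(II)] For every integer $q\ge1$,
\[
\int_{[-1,1]^d}|U|\le2\sum_{Z\in\mathcal Z_q}\Big|\int U\zeta_Z\Big|+Cq^{-2}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
Suppose that (I) fails. Then each of the $2^d$ unit cubes at the corners of $[-4,4]^d$ contains a point where $G\ge1/2$. The convex hull of these points contains $[-3,3]^d$, so $G\ge1/2$ there. For $x_0\in[-3,3]^d$, it follows that $G\ge\sqrt{G(x_0)/2}$ on $\frac12(x_0+[-3,3]^d)$. This cube contains a unit lattice cube, and hence a point where $G\le e^2+1/2$. So $G(x_0)\lesssim1$.

Thus $\log F$ and $\log G$ are concave and bounded in absolute value by $C$ on $[-3,3]^d$, which makes them $O(1)$-Lipschitz on $[-2,2]^d$. Restrict to an axis-parallel segment crossing $[-1,1]^d$. The right derivative $F'=F\cdot(\log F)'$ is the product of a bounded Lipschitz function and a bounded monotone function, and the same holds for $G'$. So $U'$ has total variation $O(1)$ on the segment.

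Let $I$ be a subinterval of length $\ell$, and let $o_I$ be the oscillation of $U'$ on $I$. On $I$, the function $U$ is within $\ell o_I$ of an affine function $\tilde U$ whose slope is within $o_I$ of $U'$. Affine functions satisfy $\int_I|\tilde U'|\le4\ell^{-1}\int_I|\tilde U|$. Hence
\[
\int_I|U'|\le4\ell^{-1}\int_I|U|+5\ell o_I.
\]
Split each segment into $p$ equal intervals, sum, and integrate over the segments in each coordinate direction. With norms taken over $[-1,1]^d$, this gives $\|\nabla U\|_1\lesssim p\|U\|_1+1/p$ for every integer $p\ge1$.

For $Z\in\mathcal Z_q$, the $L^1$ Poincar\'e inequality and the identity $\int\zeta_Z=\vol(Z)$ give $\int_Z|U|\le|\int U\zeta_Z|+Cq^{-1}\int_Z|\nabla U|$. Therefore, for a constant $C_1$,
\[
\|U\|_1\le\sum_{Z\in\mathcal Z_q}\Big|\int U\zeta_Z\Big|+\frac{C_1p}q\|U\|_1+\frac{C_1}{pq}.
\]
If $q\ge2C_1$, the choice $p=\lfloor q/(2C_1)\rfloor$ gives (II). For smaller $q$, (II) holds because $U$ is bounded.
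\end{proof}

\subsection{Proof of Part (b)}\label{ssec:upper}

\begin{definition}
Let $r\ge1$ be a power of two. Split $[0,1)^d$ into $r^d$ congruent half-open cubes, and use them to index the columns of the Sylvester--Hadamard matrix of order $r^d$. A \emph{pattern of order $r$} is the union of the cubes on which a given row has a given sign. A \emph{patch} is the image of a pattern under an invertible affine map. Let $\A_{k,r_*}$ be the family of unions of at most $k$ patches, each of order at most $r_*$.
\end{definition}

Up to null sets, which we ignore when speaking of disjointness, every parallelepiped is a patch of order $1$.

\begin{claim}\label{claim:vc}
The VC dimension of $\A_{k,r_*}$ is $O(k\log(2kr_*))$.
\end{claim}
\begin{proof}
Fix $n$ points. There are $O(r_*^d)$ patterns. For a pattern of order $r$, membership of a point in a patch is decided by comparing the coordinates of its preimage with $0,1/r,\dots,1$. For all the points together, these are $nd(r+1)$ affine conditions on the $d^2+d$ parameters of the inverse map. They have at most $(Cnr)^{d^2+d}$ possible outcomes. So $\A_{k,r_*}$ cuts out at most $(2nr_*)^{Ck}$ subsets. If the points are shattered, then $2^n\le(2nr_*)^{Ck}$, which gives the claim.
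\end{proof}

A Hadamard matrix $H$ of order $N$ satisfies, for all $v\in\R^N$,
\begin{equation}\label{eq:had}
\|Hv\|_\infty\ge N^{-1/2}\|Hv\|_2=\|v\|_2\ge N^{-1/2}\|v\|_1.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We may assume that $k\le\lceil\eps^{-d/2}\rceil$, since from that value on the claimed minimum equals $\eps$. Let $\eta=c_1\eps$ for a small constant $c_1$, and put
\[
\delta=\min\big\{k\eta^{(d+1)/2},\ \sqrt k\,\eta^{(d+4)/4},\ \eta\big\},\qquad\tau=\delta/k.
\]
Let $r_*$ be the largest power of two with $r_*^{d/2}\le\eta/\delta$, and let $\A=\A_{k,r_*}$. By Claim~\ref{claim:vc}, its VC dimension is $O(kL)$. Suppose that $f,g\in\F_d$ and that $u=f-g$ satisfies $\|u\|_\A\le\delta$. We show that $\dtv(f,g)\le C\eta$ with $C$ independent of $c_1$. Taking $c_1<1/C$ then gives $\Delta_\A(\eps)\ge\delta$, as required.

First, any finite collection of disjoint patches $A_l$ of order at most $r_*$, with weights $a_l\ge0$, satisfies
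\begin{equation}\label{eq:topk}
\sum_la_l|u(A_l)|\le2\delta\max_la_l+\tau\sum_la_l.
\end{equation}
Indeed, the $k$ largest positive values $u(A_l)$ sum to at most $\delta$, so each remaining positive value is at most $\tau$. The same argument applies to the negative values.

Take the cells of $f$ from Lemma~\ref{lem:cover}. Call a cell \emph{heavy} if $t_i\ge\tau$. There are finitely many heavy cells. For each of them, let $q_i$ be the largest power of two such that
\begin{equation}\label{eq:q}
(\tau\delta/\eta)\,q_i^d\le t_iq_i^{-2}\qquad\text{and}\qquad\tau q_i^{d/2}\le t_iq_i^{-2}.
\end{equation}
The value $1$ satisfies both conditions, because $\delta\le\eta$. Let $r_i=\min\{q_i,r_*\}$. We claim that there is a collection $\mathcal B_i$ of at most $(q_i/r_i)^d$ disjoint patches in $P_i^*$, of order at most $r_*$, such that
\begin{equation}\label{eq:cell}
\int_{P_i}u_+\lesssim t_iq_i^{-2}+r_i^{d/2}\sum_{A\in\mathcal B_i}|u(A)|.
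\end{equation}
To see this, apply Lemma~\ref{lem:local} to $U_i$, with $\zeta$ the indicator. In case (I), the single patch $T_iZ$ has $|u(T_iZ)|\ge t_i/2$, which suffices by~\eqref{eq:scale}. In case (II), group the cubes of $\mathcal Z_{q_i}$ into $(q_i/r_i)^d$ cubical blocks. By~\eqref{eq:had}, the image of each block contains a patch $A$ of order $r_i$ with
\[
\sum_{Z\text{ in the block}}|u(T_iZ)|\le2r_i^{d/2}|u(A)|.
\]
These patches give~\eqref{eq:cell}.

Now sum~\eqref{eq:cell} over the heavy cells, applying~\eqref{eq:topk} within each color. Bound the other cells by~\eqref{eq:scale}. The result is
\[
\dtv(f,g)\lesssim\delta r_*^{d/2}+\sum_{t_i<\tau}t_i+\sum_{t_i\ge\tau}\big(t_iq_i^{-2}+\tau q_i^dr_i^{-d/2}\big).
\]
The first term is at most $\eta$. Since $r_*^{-d/2}\lesssim\delta/\eta$, condition~\eqref{eq:q} gives
\[
\tau q_i^dr_i^{-d/2}\lesssim\tau q_i^{d/2}+(\tau\delta/\eta)q_i^d\lesssim t_iq_i^{-2}.
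\]
Since $2q_i$ violates~\eqref{eq:q}, we also have
\[
q_i^{-2}\lesssim\Big(\frac{\tau\delta}{\eta t_i}\Big)^{2/(d+2)}+\Big(\frac\tau{t_i}\Big)^{4/(d+4)}.
\]
Altogether,
\[
\dtv(f,g)\lesssim\eta+\Sigma_{2/(d+2)}(\tau\delta/\eta)+\Sigma_{4/(d+4)}(\tau).
\]
Our choice of $\delta$ ensures that $\tau\delta/\eta\le\eta^{(d+2)/2}$ and $\tau\le\eta^{(d+1)/2}$. For $d\ge3$ we have $\frac2{d+2}<\frac2{d+1}<\frac4{d+4}$. By~\eqref{eq:sigma}, both sums are $O(\eta)$.
\end{proof}

\subsection{Completing the Proof}\label{ssec:finish}

Part (a) gives the upper bound in the first display of Theorem~\ref{thm:main}. For $V\ge CL$, part (b) with $k=\lfloor V/(CL)\rfloor$ gives the lower bound. For $d+1\le V<CL$, the lower bound follows from Theorem~\ref{thm:half}, which is proved in the next section. This establishes Theorem~\ref{thm:main}.

\begin{proof}[Proof of Corollary~\ref{cor:samples}]
Let $\alpha=C_0\sqrt{V/n}$, and consider the event $\|f-\widehat f_n\|_\A\le\alpha$, which has probability at least $9/10$. On this event, every acceptable $g$ has $\|f-g\|_\A\le3\alpha$, and every $g\in\F_d$ with $\|f-g\|_\A\le\alpha$ is acceptable. So $n$ samples certify error $\eps$ if $3\alpha<\Delta_\A(\eps)$, and they do not if $\alpha>\Delta_\A(\eps)$. The least such $n$ is thus of order $V/\Delta_\A(\eps)^2$. Now apply Theorem~\ref{thm:main}.
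\end{proof}

The structural lemmas also justify the Remark in Section~\ref{ssec:results}. The new obstruction disappears if the tests may depend on one of the two densities, or if light sets are measured more accurately than heavy ones.

\begin{proposition}\label{prop:scope}
Let $f\in\F_d$.
\begin{itemize}
\item[(i)] There is a family $\A_f$ of $O(\eps^{-d/2})$ sets, and hence of VC dimension $O(L)$, such that $\|f-g\|_{\A_f}\gtrsim\eps^{(d+4)/4}$ for all $g\in\F_d$ with $\dtv(f,g)\ge\eps$.
\item[(ii)] Let $\rho=\eps^{(d+4)/2}$. If $g\in\F_d$ satisfies $|(f-g)(A)|\le\sqrt{\rho f(A)}+\rho$ for all parallelepipeds $A$, then $\dtv(f,g)\lesssim\eps$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $0<\eta\le\eps$ and $s=\eta^{(d+2)/2}$. For each cell of $f$ with $t_i\ge s$, put $q_i=\lceil(t_i/s)^{1/(d+2)}\rceil$. By~\eqref{eq:sigma} we have $\Sigma_{2/(d+2)}(s)\lesssim\eta$, so $\sum_iq_i^d\lesssim s^{-1}\Sigma_{2/(d+2)}(s)\lesssim\eta^{-d/2}$. For each color, form two lists from these cells. One contains the sets $T_iZ$ with $Z\in\mathcal Z_{q_i}$, and the other contains the sets $T_iZ$ with $Z$ a unit lattice cube in $[-4,4]^d$. This gives $O(1)$ lists, each of at most $N\lesssim\eta^{-d/2}$ disjoint parallelepipeds. By Lemma~\ref{lem:local} and~\eqref{eq:scale}, every $g\in\F_d$ satisfies
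\[
\dtv(f,g)\lesssim\eta+\max_{\text{lists}}\ \sum_{A\text{ in the list}}|(f-g)(A)|.
\]
For (i), take $\eta=c\eps$, and pad each list with empty sets until its length is a power of two. Let $\A_f$ consist of the unions selected by a sign and a row of the corresponding Hadamard matrix, and apply~\eqref{eq:had}. For (ii), take $\eta=\eps$. By the Cauchy--Schwarz inequality, each sum is at most $\sqrt{\rho N}+\rho N\lesssim\eps$.
\end{proof}

\section{Proof of Theorem~\ref{thm:half}}\label{sec:half}

\subsection{The Advantage of Halfspaces}

The following estimate is of a standard type (compare~\cite{Pet98,GJPS23}). We give a proof because we need it without assuming that $U$ has compact support.

\begin{lemma}\label{lem:radon}
Let $q\ge1$. Let $\varphi$ be smooth and supported in $[-4,4]^d$, with derivatives of each order $0\le i\le d+1$ bounded by $Cq^i$. Then $|\int\varphi U|\lesssim q^{(d+1)/2}\|U\|_\HS$ for every $U\in L^1(\R^d)$.
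\end{lemma}
\begin{proof}
Fourier inversion in polar coordinates gives
\[
\varphi(x)=\frac12\int_{S^{d-1}}G_\theta(\theta\cdot x)\,d\theta,\qquad G_\theta(s)=\int_\R\widehat\varphi(\tau\theta)|\tau|^{d-1}e^{2\pi i\tau s}\,d\tau.
\]
By the Cauchy--Schwarz inequality and Plancherel's theorem,
\[
\|G_\theta'\|_1^2\lesssim\int(1+s^2)|G_\theta'(s)|^2\,ds\lesssim\int\big(|\tau|^{2d}+|\tau|^{2d-2}\big)\big(|\widehat\varphi|^2+|\nabla\widehat\varphi|^2\big)(\tau\theta)\,d\tau.
\]
Integrating over $\theta$, we obtain
\[
\int_{S^{d-1}}\|G_\theta'\|_1^2\,d\theta\lesssim\int_{\R^d}(1+|\xi|)^{d+1}\big(|\widehat\varphi|^2+|\nabla\widehat\varphi|^2\big)\,d\xi\lesssim q^{d+1}.
\]
The last step uses $\int(1+|\xi|)^{d+1}|\widehat v|^2\lesssim\|v\|_2\|v\|_{H^{d+1}}$ for $v=\varphi$ and for $v=x_l\varphi$, $1\le l\le d$. Since $G_\theta$ vanishes at infinity, $G_\theta(\theta\cdot x)=\int G_\theta'(s)\mathbf 1_{\theta\cdot x\ge s}\,ds$. Fubini's theorem now gives $|\int\varphi U|\le\frac12\|U\|_\HS\int\|G_\theta'\|_1\,d\theta$, and the lemma follows.
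\end{proof}

Suppose that $f,g\in\F_d$ satisfy $\|f-g\|_\HS\le\delta$, where $0<\delta\le1/2$. Take the cells of $f$. Affine maps preserve halfspaces, so $\|U_i\|_\HS\le\delta/t_i$. We claim that
\begin{equation}\label{eq:halfcell}
\int_{P_i}(f-g)_+\lesssim t_i\min\{1,(\delta/t_i)^{4/(d+5)}\}.
\end{equation}
If $t_i\lesssim\delta$, this follows from~\eqref{eq:scale}. So let $t_i\ge\delta$, and apply Lemma~\ref{lem:local} with the smooth $\zeta$. In case (I), Lemma~\ref{lem:radon} with $\varphi=\zeta_Z$ shows that $t_i\lesssim\delta$. In case (II), apply Lemma~\ref{lem:radon} to $\varphi=\sum_{Z\in\mathcal Z_q}\operatorname{sign}(\int U_i\zeta_Z)\,\zeta_Z$. This gives
\[
\int_{[-1,1]^d}|U_i|\lesssim q^{(d+1)/2}\delta/t_i+q^{-2}.
\]
The choice $q=\lceil(t_i/\delta)^{2/(d+5)}\rceil$ proves~\eqref{eq:halfcell}.

Summing over the cells gives $\dtv(f,g)\lesssim\Sigma_{4/(d+5)}(\delta)$. By~\eqref{eq:sigma}, this is $O(\delta^{4/7})$ for $d=2$, $O(\delta^{1/2}\log(1/\delta))$ for $d=3$, and $O(\delta^{2/(d+1)})$ for $d\ge4$. Inverting these relations gives the lower bounds in Theorem~\ref{thm:half}.

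\subsection{Matching Examples}

Let $W:[0,2]\to[0,\infty]$ be convex and continuous, with $W=0$ on $[0,1]$. Let $f(x)=\nu^{-1}e^{-W(|x|)}\mathbf 1_{|x|\le2}$, where the normalizing constant satisfies $\nu\asymp1$. Take finitely many intervals $I_l=[r_l,r_l+\rho_l]\subseteq[1,2]$ with disjoint interiors, and numbers $0<a_l\le1$. Assume that in the interior of $I_l$ the function $W$ is smooth and
\begin{equation}\label{eq:W}
W\le1,\qquad\rho_lW'\le2,\qquad a_l\le\rho_l^2W''\le2.
\end{equation}
Put $u_l(x)=a_l\,w((|x|-r_l)/\rho_l)$ and $g=f+\kappa\nu^{-1}\sum_lu_l$.

\begin{lemma}\label{lem:radial}
If $\kappa=\kappa(d)$ is small enough, then $f,g\in\F_d$ and $\dtv(f,g)\asymp\sum_la_l\rho_l$. If $A$ is a halfspace whose boundary is at distance $s$ from the origin, then
\[
|u_l(A)|\lesssim a_l\rho_l^{(d+1)/2}\big(1+|r_l-s|/\rho_l\big)^{-2}.
\]
When $d=3$, we have $u_l(A)=0$ unless $s\in I_l$.
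\end{lemma}
\begin{proof}
Since $w$ is orthogonal to polynomials of degree $d-1$, we have $\int u_l=0$. Also $\|u_l\|_1\asymp a_l\rho_l$. On $I_l$, the radial profile of $-\log(\nu g)$ is
\[
W(r)-\log\big(1+\kappa a_le^{W(r)}w((r-r_l)/\rho_l)\big).
\]
The logarithmic term vanishes near the endpoints of $I_l$. By~\eqref{eq:W}, its second derivative is $O(\kappa a_l\rho_l^{-2})$, which is smaller than $W''$ in absolute value. So the profile is convex. It is constant on $[0,1]$, hence nondecreasing, and therefore $g\in\F_d$. The same reasoning applies to $f$.

By passing to the complement if necessary, assume that $A=\{x:\theta\cdot x\ge s\}$ with $|\theta|=1$. Then $u_l(A)=a_l\int w((r-r_l)/\rho_l)\,K(r,s)\,dr$, where $K(r,s)$ is the area of the part of the sphere of radius $r$ that lies in $A$. This area is zero for $r\le s$. For $r>s$,
\[
K(r,s)=c_d\,r^{d-1}\int_{s/r}^1(1-v^2)^{(d-3)/2}\,dv=(r-s)^{(d-1)/2}\tilde K(r,s).
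\]
The substitution $v=1-(1-s/r)t$ shows that $\tilde K$ is smooth, with bounded derivatives, for $1\le r\le2$ and $0\le s\le r$.

If $s\ge r_l+\rho_l$, the integral vanishes. If $|r_l-s|\le\rho_l$, the bound follows from $K\lesssim\rho_l^{(d-1)/2}$ on $I_l$. If $r_l-s>\rho_l$, subtract from $K(\cdot,s)$ its Taylor polynomial of degree $d+1$ at $r_l$. This leaves the integral unchanged and gives
\[
|u_l(A)|\lesssim a_l\rho_l^{d+3}(r_l-s)^{(d-1)/2-(d+2)}=a_l\rho_l^{(d+1)/2}\Big(\frac{\rho_l}{r_l-s}\Big)^{(d+5)/2}.
\]
For $d=3$ we have $K(r,s)=2\pi r(r-s)_+$, which is a polynomial of degree at most $2$ on $I_l$ unless $s\in I_l$.
\end{proof}

We apply the lemma three times. In each case~\eqref{eq:W} is immediate.

\medskip
\noindent\emph{The case $d=2$.}
Take $W(r)=(r-1)_+^2$, split $[1,2]$ into $k$ equal intervals, and let $a_l=k^{-2}$. Then $\dtv(f,g)\asymp k^{-2}$ and $\|f-g\|_\HS\lesssim k^{-7/2}$.

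\medskip
\noindent\emph{The case $d\ge4$.}
Take $W(r)=(r-1)_+^2/\rho^2$, with the single interval $[1,1+\rho]$ and $a_1=1$. Then $\dtv(f,g)\asymp\rho$ and $\|f-g\|_\HS\lesssim\rho^{(d+1)/2}$.

\medskip
\noindent\emph{The case $d=3$.}
Take $W(r)=-J^{-1}\log(2-r)$ on $[1,2]$. For $1\le j\le J$, split $[2-2^{1-j},\,2-2^{-j}]$ into $k_j=\lceil2^{(J-j)/2}\rceil$ equal intervals, each with $a_l=1/(4Jk_j^2)$. Then
\[
\dtv(f,g)\asymp\sum_{j=1}^J\frac{2^{-j}}{Jk_j^2}\asymp2^{-J},\qquad\|f-g\|_\HS\lesssim\max_j\frac{4^{-j}}{Jk_j^4}\le\frac{4^{-J}}J.
\]

Choosing $k$, $\rho$ or $J$ so that $\eps\le\dtv(f,g)\lesssim\eps$ gives the upper bounds in Theorem~\ref{thm:half}, and completes its proof.\qed

\section{Conclusions}\label{sec:concl}

For $d\ge3$, we have determined up to logarithms how well a family of any given VC dimension can separate log-concave densities. Large families are limited by perturbations in the interior, which also govern the minimax rate. Families of VC dimension below about $\eps^{-(d-2)/2}$ are limited by perturbations along an unknown convex boundary. Two questions remain.

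\begin{itemize}
\item What are the correct logarithmic factors? In particular, for $d\ge4$, can a family of bounded VC dimension beat halfspaces by an unbounded factor? For halfspaces in $d=3$, our bounds differ by one factor of $\log(1/\eps)$.
\item How does the trade-off depend on $d$? Our covering argument and our random surface both lose factors that grow with the dimension, and we have not tried to control them.
\end{itemize}

\end{document}
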